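# RIGIDITY OF SCALE-INVARIANT INNER SOLVERS IN PRECONDITIONED DOUGLAS-RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies and Sun proved that Douglas-Rachford splitting for convex-concave saddle-point problems needs no error control if its linear subproblem $Tx=b$ is treated by a linear self-adjoint preconditioner $M\ge T$. They asked which other solvers may be used. We answer this question for all warm-started solvers $x\mapsto x+S(b-Tx)$ with $S$ homogeneous, bounded and uniformly positive. The map $S$ may be nonlinear and discontinuous. Let the primal space have dimension at least three, and let the coupling operator $K$ be bounded below with $\dim\ker K^*=\infty$. We prove that the iterates converge weakly for all convex functionals admitting a saddle point if and only if $S=M^{-1}$, where $M$ is linear, self-adjoint and satisfies $\langle Tx,x\rangle<\frac43\langle Mx,x\rangle$ for $x\neq0$. On finite-dimensional polyhedral problems with injective $K$ and at least three primal variables, the same solvers are the only ones that converge with a stability constant independent of the dual dimension.

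**Key words.** Douglas-Rachford splitting, saddle-point problems, nonlinear preconditioners, inexact solvers, necessary conditions for convergence.

**AMS subject classifications.** 65K10, 65F08, 47H05, 90C25.

## 1. Introduction.

Douglas-Rachford splitting [8, 15] finds a zero of a sum of two maximal monotone operators and converges for every step-size $\sigma>0$. We study it for the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+F(x)-G(y),\tag{1.1}$$

where $X,Y$ are real Hilbert spaces, $K:X\to Y$ is linear and bounded, and $F,G$ are proper, convex and lower semi-continuous. If the bilinear part is split off, each iteration requires the proximal mappings of $F$ and $G$ and the solution of a linear equation

$$Tx=b^k,\qquad T=I+\sigma^2K^*K.\tag{1.2}$$

For large problems, one usually applies a few steps of an iterative method to (1.2), starting from the previous iterate, as in the split Bregman method [11]. The classical theory covers this practice only if the errors are kept summable [8] or pass a relative error test [1, 9]. Bredies and Sun [5] showed that no such control is needed for the update $x^{k+1}=x^k+M^{-1}(b^k-Tx^k)$ if $M$ is a *feasible preconditioner*, that is, linear and self-adjoint with $M\ge T$. They closed by asking about multigrid, alternating direction implicit (ADI) and conjugate gradient methods. Behind this list lies a general question: *for which inner solvers does their convergence theorem hold?*

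Linearity and symmetry enter the proof in [5] because $M-T$ has to be part of a scalar product. One might therefore regard them as limitations of that proof. We show that they are necessary. We admit every update

$$x^{k+1}=x^k+S(b^k-Tx^k)$$

in which $S$ commutes with scalar multiplication, is bounded, and is uniformly positive. This includes restarted Krylov methods, line searches and greedy relaxation, and requires neither continuity nor measurability. If $\dim X\ge3$, $K^*K$ is positive definite and $\ker K^*$ is infinite-dimensional, then weak convergence for all $F$ and $G$ forces $S$ to be a linear self-adjoint operator, and we determine exactly which such operators work (Theorem 2.2). Theorem 2.3 is a finite-dimensional counterpart in which convergence is combined with a uniform stability estimate.

The proof rests on two constructions. The first is an explicit periodic orbit that uses only two residual directions. The second makes the iterates drift to infinity unless $S$ maps planes into planes. The fundamental theorem of projective geometry then produces a linear operator. This last step is in the spirit of Kakutani's characterization of Euclidean spaces [13], and explains the condition $\dim X\ge3$.

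Earlier work has mainly given sufficient conditions. The argument of [5] was developed into a theory of degenerate preconditioners in [4]. Liu, Xu and Yin [16] allow a fixed number of nonlinear inner steps under strong convexity and parameter restrictions. Laude and Patrinos [14] precondition the proximal point method by gradients of convex functions and obtain subsequential convergence. On the negative side, a non-symmetric block sweep is known to destroy convergence of the alternating direction method of multipliers (ADMM) on particular examples [7]. *Within* the class of linear self-adjoint preconditioners, the sharp constant $4/3$ is known [2, 12, 17], and we do not claim it as new. The contribution of this paper is that no solver outside this class works.

Section 2 states the results and reduces them to a family of test iterations. Section 3 contains the two constructions and Section 4 the proofs of the theorems. Classical solvers are discussed in Section 5, and open questions in Section 6.

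## 2. The Douglas-Rachford iteration with a general inner solver.

### 2.1. Inner solvers and main results.

We call a self-adjoint operator $M$ positive definite if $M\ge cI$ for some $c>0$. We write $\|x\|_M^2=\langle Mx,x\rangle$ and $\operatorname{prox}_F=(I+\partial F)^{-1}$. The indicator function of a set $U$ is $\mathcal I_U$.

**Definition 2.1.** *A map $S:X\to X$ is an* inner solver *if there are $c_S,C_S>0$ such that, for all $r\in X$ and $t\in\mathbf R$,*

$$S(tr)=tS(r),\qquad \langle S(r),r\rangle\ge c_S\|r\|^2,\qquad \|S(r)\|\le C_S\|r\|.\tag{2.1}$$

Homogeneity says that the solver does not depend on the units of $x$ and $b$. The two inequalities hold whenever one call reduces the error in the energy norm by a fixed factor. Indeed, $\|T^{-1}r-S(r)\|_T\le\theta\|T^{-1}r\|_T$ with $\theta<1$ implies that $S$ is bounded and that $2\langle S(r),r\rangle\ge(1-\theta^2)\langle T^{-1}r,r\rangle$. One call may consist of any number of inner steps, and this number may depend on $r$. Apart from the warm start, the solver keeps no information between calls.

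Table 2.1 shows the resulting method. We write $u^k=(x^k,y^k,\bar x^k,\bar y^k)$.

| **PDR$_S$** | Solve (1.1) with step-size $\sigma>0$ and inner solver $S$ |
|---|---|
| Initialization: | $u^0\in X\times Y\times X\times Y$, $\ T=I+\sigma^2K^*K$ |
| Iteration: | $b^k=\bar x^k-\sigma K^*\bar y^k$ |
| | $x^{k+1}=x^k+S(b^k-Tx^k)$ |
| | $y^{k+1}=\bar y^k+\sigma Kx^{k+1}$ |
| | $\bar x^{k+1}=\bar x^k+\operatorname{prox}_{\sigma F}(2x^{k+1}-\bar x^k)-x^{k+1}$ |
| | $\bar y^{k+1}=\bar y^k+\operatorname{prox}_{\sigma G}(2y^{k+1}-\bar y^k)-y^{k+1}$ |

Table 2.1: The iteration with a general inner solver. For $S=M^{-1}$ it is the method PDR of [5].

**Theorem 2.2.** *Let $\dim X\ge3$, let $K^*K$ be positive definite and let $\dim\ker K^*=\infty$. For $\sigma>0$ and an inner solver $S$, the following are equivalent.*

*(i) For all $F,G$ for which (1.1) has a saddle point, and all $u^0$, the sequence $\{x^k\}$ converges weakly.*

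*(ii) For all such $F,G$ and all $u^0$, the sequence $\{u^k\}$ converges weakly to a fixed point whose first two components form a saddle point.*

*(iii) $S=M^{-1}$ for a linear, bounded, self-adjoint and positive definite operator $M$ with*

$$\langle Tx,x\rangle<\tfrac43\langle Mx,x\rangle\qquad\text{for all }x\neq0.\tag{2.2}$$

The assumptions on $K$ hold for every injective operator from a finite-dimensional space into an infinite-dimensional one. They also hold for $\nabla:H_0^1(\Omega)\to L^2(\Omega)^d$ with $\Omega\subset\mathbf R^d$ a bounded domain and $d\ge2$.

In finite dimensions we let the dual space vary while $T$ and $S$ stay fixed.

**Theorem 2.3.** *Let $3\le\dim X<\infty$ and $\sigma>0$, let $T-I$ be self-adjoint and positive definite, and let $S$ be an inner solver. Consider all problems (1.1) that have a saddle point and satisfy $\dim Y<\infty$ and $I+\sigma^2K^*K=T$, with polyhedral $F$ and $G$. Then (iii) holds if and only if both of the following are true.*

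*(a) PDR$_S$ converges on each of these problems for every $u^0$.*

*(b) There is a constant $C$, independent of $Y,K,F,G$, such that $\sup_k\|x^k-x^*\|\le C\|u^0-u^*\|$ for every $u^0$ and every fixed point $u^*=(x^*,y^*,\bar x^*,\bar y^*)$.*

An estimate as in (b) is what a proof by Fejér monotonicity provides, and it follows from [5] for feasible preconditioners.

### 2.2. Reformulation and test iterations.

Replacing $(K,F,G)$ by $(\sigma K,\sigma F,\sigma G)$, we assume $\sigma=1$ in Sections 2.2–4. We first write PDR$_S$ in the primal-dual form of [6]. For linear preconditioners, such equivalences are well known [4, 17, 18].

**Lemma 2.4.** *Let $\Lambda x=(x,Kx)$ and $\Gamma(f,p)=F^*(f)+G(p)$, so that $\Lambda^*\Lambda=T$. In the variables $x^k$ and $q^k=(f^k,p^k)=(x^k-\bar x^k,\ \bar y^k+Kx^k)$, PDR$_S$ reads*

$$x^{k+1}=x^k-S(\Lambda^*q^k),\qquad q^{k+1}=\operatorname{prox}_\Gamma\big(q^k+\Lambda(2x^{k+1}-x^k)\big),\tag{2.3}$$

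*and $y^{k+1}=p^k+K(x^{k+1}-x^k)$. The fixed points of (2.3) are the pairs with*

$$\Lambda^*q^*=0,\qquad \Lambda x^*\in\partial\Gamma(q^*).\tag{2.4}$$

*This holds if and only if $(x^*,p^*)$ is a saddle point and $f^*=-K^*p^*$.*

*Proof.* We have $b^k-Tx^k=-f^k-K^*p^k$. Moreau's identity gives $f^{k+1}=\operatorname{prox}_{F^*}(2x^{k+1}-\bar x^k)$, and the last line of Table 2.1 gives $p^{k+1}=\operatorname{prox}_G(\bar y^k+2Kx^{k+1})$. This is (2.3). Since $S$ vanishes only at $0$, fixed points are characterized by (2.4), which is the optimality system of (1.1). ∎

The next lemma lets us replace $K$ by any smaller operator.

**Lemma 2.5.** *Let $Z$ be a Hilbert space with $\dim Z\le\dim\ker K^*$. Let $C:X\to Z$ be linear with $C^*C\le K^*K$, and let $g$ be convex and lower semi-continuous on $Z$ with $g\ge g(0)=0$. Then there is a $G$ such that, with $F=0$, the origin is a fixed point of PDR$_S$ and every solution of*

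$$x^{k+1}=x^k-S(C^*p^k),\qquad p^{k+1}=\operatorname{prox}_g\big(p^k+C(2x^{k+1}-x^k)\big)\tag{2.5}$$

*gives a run of PDR$_S$ with the same $x^k$. If $x^0=0$, one can take $\|u^0\|=\|p^0\|$. If $\dim Y<\infty$ and $g$ is polyhedral, then $G$ is polyhedral.*

*Proof.* Since $\|Cx\|\le\|Kx\|$, there is a linear $D:Y\to Z$ with $\|D\|\le1$, $DK=C$ and $D=0$ on $\ker K^*$. Choose an isometry $W:Z\to\ker K^*$ and put $E=D^*+W(I-DD^*)^{1/2}$. The two summands have orthogonal ranges, so $E^*E=I$. Moreover $E^*K=C$.

Define $G(Ep)=g(p)$, and $G=\infty$ outside $\operatorname{rg}E$. Then $0\in\partial G(0)$ and $\operatorname{prox}_G=E\operatorname{prox}_gE^*$. As $\operatorname{prox}_{F^*}=0$, the sequences $x^k$ and $q^k=(0,Ep^k)$ solve (2.3). ∎

## 3. Two mechanisms of divergence.

In this section, $L\subset\operatorname{rg}K^*$ is a finite-dimensional subspace and $P$ is the orthogonal projection onto $L$. We fix $\kappa>0$ with

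$$\kappa P\le K^*K.$$

Such a number exists because $P=K^*R=R^*K$ for some bounded operator $R$. We abbreviate $w^k=2x^k-x^{k-1}$.

### 3.1. Periodic orbits.

The orbit constructed here consists of pieces of damped oscillations. The residual jumps between two fixed directions, so $S$ is evaluated on only two lines.

**Proposition 3.1.** *Let $u_1,u_2\in L$ and $m_{ij}=\langle u_i,S(u_j)\rangle$, and suppose that*

$$m_{21}+\kappa^{-1}\|u_1-u_2\|^2<m_{11}<m_{22}<m_{12}.\tag{3.1}$$

*Then there are a two-dimensional $Z$, an operator $C$ with $C^*C\le\kappa P$ and a polyhedral $g\ge g(0)=0$ for which (2.5) has a periodic solution with $\{x^k\}$ non-constant.*

*Proof. Step 1: the data.* Since $m_{12}>0$, we have $u_1\ne0$, and a common scaling gives $m_{11}=1$. Put $t=\sqrt{m_{22}}>1$ and fix $\nu$ with

$$\kappa^{-1}\|u_1-u_2\|^2<2\nu<1-m_{21}.$$

For large $n\in\mathbf N$ let

$$n'=\lfloor n/t\rfloor,\quad N=n+n',\quad \alpha=\frac{\pi}{2n},\quad\beta=\frac\pi{2n'},\quad a=\frac1{\sin^2\alpha},\quad a'=a-\nu.$$

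Then $a\sin^2\beta\to t^2$. After multiplying $u_2$ by a factor that tends to $1$, we may assume $m_{22}=a\sin^2\beta$. The strict inequalities above persist with margins independent of $n$. Limits below refer to $n\to\infty$, and $n$ is eventually fixed large.

Let $Z=\mathbf R^2$ carry the scalar product with Gram matrix $\mathsf G=\begin{pmatrix}a&a'\\a'&a\end{pmatrix}$, so that

$$\|p\|_Z^2=(a-\tfrac\nu2)(p_1+p_2)^2+\tfrac\nu2(p_1-p_2)^2.$$

Define $C$ by $C^*p=p_1u_1+p_2u_2$. The Cauchy-Schwarz inequality gives

$$\|C\|^2\le\frac{\|u_1+u_2\|^2}{4a-2\nu}+\frac{\|u_1-u_2\|^2}{2\nu}<\kappa$$

for large $n$. As $\operatorname{rg}C^*\subset L$, we obtain $C^*C\le\kappa P$.

*Step 2: the orbit.* Put

$$\zeta_k=(\cos\alpha)^k\sin k\alpha\quad(0\le k\le n),\qquad \zeta_{n+l}=\frac{a'-m_{21}}{a}\,\zeta_n(\cos\beta)^{l-2}\cos l\beta\quad(1\le l\le n').$$

These numbers are positive, except for $\zeta_0=\zeta_N=0$. The addition theorems give

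$$\begin{aligned}a\zeta_{k+1}&=(a-1)(2\zeta_k-\zeta_{k-1})&&(1\le k\le n-1),\\ a\zeta_{k+1}&=(a-m_{22})(2\zeta_k-\zeta_{k-1})&&(n+2\le k\le N-1),\end{aligned}\tag{3.2}$$

as well as

$$\zeta_{n-1}=\zeta_n,\qquad a\zeta_{n+1}=(a'-m_{21})\zeta_n,\qquad a\zeta_{n+2}=(a-2m_{22})\zeta_{n+1}.\tag{3.3}$$

Furthermore, $\zeta_n,\zeta_{n+1},\zeta_{n+2}\to1$, $\ \zeta_{N-1}/\zeta_1\to t$ and $a\zeta_1\to\infty$.

Let $e_1,e_2$ be the coordinate vectors. Set $p^k=\zeta_ke_1$ for $0\le k\le n$ and $p^k=\zeta_ke_2$ for $n<k\le N$, and extend by $p^{k+N}=-p^k$ to all integers $k$. Define $x^k$ by the first equation in (2.5) and

$$x^0=\tfrac12\sum_{k=0}^{N-1}S(C^*p^k).$$

Since $S$ is odd, $x^{k+N}=-x^k$. The sequence is non-constant because $S(u_1)\neq0$.

For $g(p)=b_1|p_1|+b_2|p_2|$, the second equation in (2.5) holds for all $k$ if and only if

$$\gamma_j^k\in b_j\,\partial|\cdot|(p_j^k)\quad(j=1,2),\qquad\text{where}\quad\gamma^k=\big(\langle u_j,w^k\rangle\big)_{j=1,2}-\mathsf G(p^k-p^{k-1}).\tag{3.4}$$

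As $\gamma^{k+N}=-\gamma^k$, it remains to find $b_1,b_2\ge0$ such that (3.4) holds for $1\le k\le N$.

*Step 3: the increments of $\gamma^k$.* Let $\mathsf m=(m_{ij})$. Every $p^k$ lies on a coordinate axis, so homogeneity gives $\langle u_j,x^{k+1}-x^k\rangle=-(\mathsf mp^k)_j$. Hence

$$d^k:=\gamma^{k+1}-\gamma^k=(\mathsf G-\mathsf m)(2p^k-p^{k-1})-\mathsf Gp^{k+1}.$$

By (3.2), the numbers $2\zeta_k-\zeta_{k-1}$ are non-negative in both ranges listed there. Using (3.2) and (3.3), we find the following.

- For $1\le k\le n-1$: $\ d_1^k=0$ and $d^k_2=(a'/a-m_{21})(2\zeta_k-\zeta_{k-1})\ge0$.
- For $k=n$: $\ d_2^n=0$ and $d_1^n=(a-1)\zeta_n-a'\zeta_{n+1}\to2\nu-1+m_{21}<0$.
- For $k=n+1$: $\ d_2^{n+1}=2(a-m_{22})\zeta_{n+1}-(a'-m_{21})\zeta_n-a\zeta_{n+2}=0$. Consequently,
$$d_1^{n+1}=d_1^{n+1}-d_2^{n+1}=-2(\nu+m_{12}-m_{22})\zeta_{n+1}-(\nu-1+m_{21})\zeta_n+\nu\zeta_{n+2}.$$
This is bounded, and $d_1^n+d_1^{n+1}\to-2(m_{12}-m_{22})<0$.
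- For $n+2\le k\le N-1$: $\ d_2^k=0$ and $d_1^k=(m_{22}a'/a-m_{12})(2\zeta_k-\zeta_{k-1})\le0$.
- For $k=N$: $\ d^N=\zeta_1\mathsf Ge_1-\zeta_{N-1}(\mathsf G-\mathsf m)e_2$. Both components equal $a\zeta_1(1-t+o(1))$ and tend to $-\infty$.

*Step 4: verification of (3.4).* The component $\gamma_1^k$ has a constant value $b_1$ for $1\le k\le n$, and $\gamma_1^{N+1}=-b_1$. It is smaller than $b_1$ at $k=n+1$ and $k=n+2$, and non-increasing for $n+2\le k\le N+1$. Also $\gamma_1^{n+1}\ge\gamma_1^{N+1}$, because $d_1^{n+1}+d_1^N<0$. Thus $|\gamma_1^k|\le b_1$ for $1\le k\le N$.

Since $d_2^0=-d_2^N>0$, the component $\gamma_2^k$ is non-decreasing for $0\le k\le n$. It has a constant value $b_2$ for $n\le k\le N$, and $\gamma_2^0=-b_2$. Thus $|\gamma_2^k|\le b_2$ for $1\le k\le N$.

In this range, $p_j^k\ge0$, and $p_j^k>0$ occurs only where $\gamma_j^k=b_j$. This proves (3.4). ∎

### 3.2. Drift.

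The second construction prescribes the residuals in advance. They make the projection $Px^k$ run through closed loops, and the $i$-th loop displaces $x^k$ orthogonally to $L$ by an amount of order $1/i$. The residuals are generated by multipliers of linear inequalities, and the $i$-th loop contributes only $O(1/i^2)$ to the squared norm of the initial multiplier. The total displacement is therefore infinite, although the initial value lies in the Hilbert space.

**Proposition 3.2.** *Let $r_1,\dots,r_J\in L$ be such that $d=\sum_jS(r_j)$ is non-zero and orthogonal to $L$. Then there is a constant $C_0$ with the following property. For each $n\in\mathbf N\cup\{\infty\}$ there are a separable $Z$, an operator $C$ with $C^*C\le\kappa P$, a convex lower semi-continuous $g\ge g(0)=0$, and a solution of (2.5) with $x^0=0$ and $\|p^0\|\le C_0$ whose iterates $x^k$ pass through*

$$\Big(1+\frac12+\dots+\frac1i\Big)d\qquad\text{for every positive integer } i\le n.$$

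*For finite $n$, the space $Z$ is finite-dimensional and $g$ is polyhedral.*

*Proof.* Constants implied by $\lesssim$ are independent of $n$ and of all running indices.

*Step 1: the trajectory.* Let $k_i=J(2^i-2)$. For $i\le n$, divide the range $k_i\le k<k_{i+1}$ into $J$ consecutive blocks of length $2^i$. At position $l=0,\dots,2^i-1$ of the $j$-th block, put

$$r^k=\frac{2}{i\,2^i}\,\sin^2\Big(\frac{\pi l}{2^i}\Big)\,r_j.$$

Let $N=k_{n+1}$, with $N=\infty$ if $n=\infty$, and put $r^k=0$ for $k\ge N$. Define $x^0=0$ and $x^{k+1}=x^k+S(r^k)$.

The coefficients in a block sum to $1/i$, so $x^{k_{i+1}}=x^{k_i}+d/i$. The iterates therefore pass through the stated points, and $Px^{k_i}=0$.

Let $\varepsilon_k=1/\log(k+2)$. For $k_i\le k<k_{i+1}$ we have $2^i\le k+2\le J2^{i+1}$, so $\varepsilon_k$ is comparable to $1/i$. For $k\ge1$ it follows that

$$\|Pw^k\|\lesssim\varepsilon_k,\qquad\|w^{k+1}-w^k\|\lesssim\frac{\varepsilon_k}k,\qquad\|r^{k+1}-2r^k+r^{k-1}\|\lesssim\frac{\varepsilon_k}{k^3}.\tag{3.5}$$

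Inside a block, the last bound follows from the second derivative of $\sin^2$. At a junction, $r^k=0$ and both neighbors are $O(i^{-1}2^{-3i})$. We also have $r^k\to0$.

*Step 2: the data.* Identify $L$ with $\mathbf R^{\dim L}$ by an orthonormal basis. Inequalities in $L$ are understood componentwise, and $\mathbf 1\in L$ is the vector of ones. Let $Z$ be the space of square-summable families $p=(p_l^+,p_l^-)_l$ in $L\times L$, indexed by the integers $1\le l\le N$. Put

$$c_l=\tfrac12\sqrt\kappa\;l^{-3/2},\qquad (Cx)_l^\pm=\pm c_lPx,\qquad\alpha_k=2\sum_{k\le l\le N}c_l^2.$$

Then $C^*C=\alpha_1P\le\kappa P$ and $\alpha_k\lesssim k^{-2}$. For $k\ge1$ let

$$h^k=\alpha_kPw^k+r^k-r^{k-1}.$$

We have $h^k\to0$, and $h^k=0$ for $k>N$. By (3.5),

$$h^l-h^{l+1}=2c_l^2Pw^l+\alpha_{l+1}P(w^l-w^{l+1})-(r^{l+1}-2r^l+r^{l-1})$$

has norm $\lesssim c_l^2\varepsilon_l$. For a sufficiently large constant $R$, independent of $n$, the vectors

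$$b_l^\pm=Rc_l\varepsilon_l\mathbf 1\pm\frac{h^l-h^{l+1}}{2c_l}$$

therefore satisfy

$$\tfrac12Rc_l\varepsilon_l\mathbf 1\le b_l^\pm\le2Rc_l\varepsilon_l\mathbf 1.\tag{3.6}$$

In particular, $b\in Z$ and $b\ge0$. Let $g(p)=\langle b,p\rangle+\mathcal I_{\{p\ge0\}}(p)$. Then $\operatorname{prox}_g(p)=\max(0,p-b)$.

*Step 3: the multipliers.* For $k\ge0$ define

$$(p^k)_l^\pm=\sum_{j=k+1}^{l}\big(b_l^\pm\mp c_lPw^j\big),\tag{3.7}$$

which is zero for $l\le k$. As $\varepsilon_j$ decreases, we have for $l>k$

$$\frac1{l-k}\sum_{j=k+1}^l\varepsilon_j\le\frac1l\sum_{j=1}^l\varepsilon_j\lesssim\varepsilon_l.$$

Together with (3.5) and (3.6), this shows that $p^k\ge0$ if $R$ is large enough. It also shows that $\|(p^k)_l^\pm\|\lesssim lc_l\varepsilon_l$, so

$$\|p^k\|^2\lesssim\sum_{l>k}\frac1{l\log^2(l+2)}.$$

Thus $p^k\in Z$, $\|p^0\|\le C_0$ and $p^k\to0$.

Now let $k\ge1$ and consider $p^{k-1}+Cw^k-b$. By (3.7), its components with $l\ge k$ equal those of $p^k$, which are non-negative. Its components with $l<k$ are $\pm c_lPw^k-b_l^\pm$. These are non-positive for large $R$, since $\|Pw^k\|\lesssim\varepsilon_k\le\varepsilon_l$. Hence $p^k=\operatorname{prox}_g(p^{k-1}+Cw^k)$, which is the second equation in (2.5).

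Finally,

$$C^*(p^k-p^{k-1})=\sum_{k\le l\le N}\big(2c_l^2Pw^k-c_l(b_l^+-b_l^-)\big)=\alpha_kPw^k-h^k=-(r^k-r^{k-1}).$$

So $C^*p^k+r^k$ is constant. It tends to zero, hence $r^k=-C^*p^k$ for all $k$. This is the first equation in (2.5). ∎

**Remark 3.3.** The underlying problem is to find $x$ with $Cx\le b$, and the initial point $x^0=0$ already solves it. For $n=\infty$, the distance of $x^k$ to the solution set tends to zero while $\|x^k\|\to\infty$. It is the convergence of the iterates that fails here.

## 4. Proof of the main results.

The proof consists of three lemmas on the necessity of linearity and symmetry, followed by two lemmas on the linear case.

### 4.1. Linearity and symmetry.

Let $L\subset X$ be a subspace with $3\le\dim L<\infty$, let $P$ be the orthogonal projection onto $L$, and let $\kappa>0$. In this subsection we assume that neither construction of Section 3 applies:

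**(A)** No pair $u_1,u_2\in L$ satisfies (3.1).

**(B)** For every subspace $L'\subset L$, we have $\operatorname{span}S(L')\cap(L')^\perp=\{0\}$.

By homogeneity, every element of $\operatorname{span}S(L')$ has the form $\sum_jS(r_j)$ with $r_j\in L'$. So if (B) fails, Proposition 3.2 applies to some $L'$. We write $Q(r)=\langle S(r),r\rangle$ for $r\in L$.

**Lemma 4.1.** *The function $Q$ is continuous on $L\setminus\{0\}$. If $S|_L$ is continuous at $r\ne0$, then $Q$ is differentiable at $r$ and $\nabla Q(r)=2PS(r)$.*

*Proof.* Suppose that $r_n\to r\neq0$ and $Q(r_n)\not\to Q(r)$. Pass to a subsequence and label $\{v_n,v_n'\}=\{r,r_n\}$ so that $Q(v_n)\to Q_1$ and $Q(v_n')\to Q_2$ with $0<Q_1<Q_2$. This is possible by (2.1). Take $u_1=v_n$ and $u_2=(1-\theta)v_n'$. Since $S$ is bounded and $v_n-v_n'\to0$, the four terms in (3.1) converge to

$$(1-\theta)Q_1+\kappa^{-1}\theta^2\|r\|^2,\qquad Q_1,\qquad(1-\theta)^2Q_2,\qquad(1-\theta)Q_2.$$

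For small $\theta>0$, these numbers are strictly increasing. This contradicts (A).

Now let $S|_L$ be continuous at $r$, and put $\omega(v,v')=\langle v,S(v')\rangle-\langle v',S(v)\rangle$. Since

$$Q(r')-Q(r)=\langle r'-r,S(r')+S(r)\rangle+\omega(r,r'),$$

it suffices to show that $\omega(r,r')=o(\|r'-r\|)$. If this fails, then by antisymmetry there are $\varepsilon>0$ and pairs $\{v_n,v_n'\}=\{r,r_n\}$ with

$$0<\delta_n=\|r_n-r\|\to0,\qquad\omega(v_n,v_n')\ge4\varepsilon\delta_n.$$

Take $u_1=v_n$ and $u_2=t_nv_n'$, where

$$t_n=\frac{Q(v_n)-\varepsilon\delta_n}{\langle v_n',S(v_n)\rangle}=1+O(\delta_n).$$

Then $m_{11}-m_{21}=\varepsilon\delta_n$ and $\|u_1-u_2\|=O(\delta_n)$. By continuity of $S|_L$ at $r$,

$$(m_{11}-m_{21})-(m_{12}-m_{22})=\langle u_1-u_2,S(u_1)-S(u_2)\rangle=o(\delta_n).$$

Hence $m_{12}-m_{22}=(\varepsilon+o(1))\delta_n$. As $m_{12}-m_{21}=t_n\omega(v_n,v_n')$, we also get $m_{22}-m_{11}\ge(2\varepsilon+o(1))\delta_n$. Thus (3.1) holds for large $n$, again contradicting (A). ∎

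We use the fundamental theorem of projective geometry in the following form, which does not require surjectivity [10]. *An injective map between real projective spaces that takes collinear points to collinear points, and whose image is not contained in a line, is induced by an injective linear map.* The general theorem yields a semilinear map. It is linear here because the identity is the only field homomorphism $\mathbf R\to\mathbf R$.

**Lemma 4.2.** *There are an injective linear map $B:L\to X$ and a real function $\lambda$ with $S(r)=\lambda(r)Br$ for all $r\in L\setminus\{0\}$.*

*Proof.* By (B), the orthogonal projection onto $L'$ is injective on $\operatorname{span}S(L')$. Hence

$$\dim\operatorname{span}S(L')\le\dim L'\qquad\text{for all subspaces }L'\subset L.\tag{4.1}$$

The map $\mathbf Rr\mapsto\mathbf RS(r)$ thus preserves collinearity. Its image is not contained in a projective line. Otherwise some non-zero $r\in L$ would be orthogonal to $S(L)$, contrary to (2.1). It remains to prove injectivity.

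By (2.1), for every unit vector $e$,

$$S(r)\in\mathbf Re\quad\Longrightarrow\quad|\langle r,e\rangle|\ge\frac{c_S}{C_S}\|r\|.\tag{4.2}$$

Suppose that $r_1,r_2\in L$ are linearly independent and $S(r_1),S(r_2)\in\mathbf Re$. Scale them so that $\langle r_1,e\rangle=\langle r_2,e\rangle=1$. The space $L_0=L\cap e^\perp$ contains $v=r_2-r_1\neq0$. Since $\dim L_0\ge2$, it also contains a vector $v'$ independent of $v$. By (B), we have $e\notin\operatorname{span}S(L_0)$.

The direction of $S(v'+tv)$ is not constant in $t\in\mathbf R$. If it were spanned by a fixed unit vector $e'$, the inequality in (4.2), with $e'$ in place of $e$, would extend by homogeneity and continuity to the plane spanned by $v$ and $v'$. But this plane contains a non-zero vector orthogonal to $e'$.

Since $\mathbf R$ is connected, the direction is not locally constant either. Thus there are $t_n\to t_0$ such that, with $a_n=v'+t_nv$ and $a=v'+t_0v$, the vectors $S(a_n)$ and $S(a)$ are independent. They lie in $\operatorname{span}S(L_0)$, so $e,S(a_n),S(a)$ are independent as well. Consider

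$$s_n=r_1+\frac{a_n}{t_n-t_0}=r_2+\frac{a}{t_n-t_0}.$$

Applying (4.1) to the planes spanned by $r_1,a_n$ and by $r_2,a$, we obtain

$$S(s_n)\in\operatorname{span}\{e,S(a_n)\}\cap\operatorname{span}\{e,S(a)\}=\mathbf Re.$$

However, $\langle s_n,e\rangle=1$ and $\|s_n\|\to\infty$, which contradicts (4.2). ∎

**Lemma 4.3.** *The map $S$ is linear on $L$, and $\langle S(r),s\rangle=\langle r,S(s)\rangle$ for all $r,s\in L$.*

*Proof.* By Lemma 4.2, $Q(r)=\lambda(r)\langle Br,r\rangle$. So $\langle Br,r\rangle$ does not vanish on the connected set $L\setminus\{0\}$, and we may assume that it is positive. The first part of Lemma 4.1 shows that $\lambda$, and hence $S|_L$, is continuous on $L\setminus\{0\}$. The second part then shows that $Q$ is continuously differentiable there, with $\nabla Q(r)=2\lambda(r)PBr$.

Let $B_a$ be the skew-symmetric part of $PB:L\to L$. From $\log\lambda=\log Q-\log\langle Br,r\rangle$ we obtain

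$$\nabla\log\lambda(r)=\frac{2B_ar}{\langle Br,r\rangle}.\tag{4.3}$$

For independent $v,v'\in L$, integrate (4.3) along $r(t)=v\cos t+v'\sin t$. Since $\langle B_ar(t),\dot r(t)\rangle=\langle B_av,v'\rangle$, this gives

$$0=2\langle B_av,v'\rangle\int_0^{2\pi}\frac{dt}{\langle Br(t),r(t)\rangle}.$$

Hence $B_a=0$, and $\lambda$ is constant by (4.3). ∎

### 4.2. The linear case.

Let $S=M^{-1}$ with $M$ bounded, self-adjoint and positive definite. In finite dimensions the next two lemmas are known, see [17]. We include short proofs that cover Hilbert spaces and the non-uniform inequality (2.2).

**Lemma 4.4.** *If (2.2) fails, then for $F=\mathcal I_{\{0\}}$ and $G=0$ there is an initial value for which $\{x^k\}$ does not converge weakly.*

*Proof.* The origin is a saddle point and $\Gamma=0$. Let $A=M^{-1}T$, which is self-adjoint for the scalar product of $M$. Then (2.3) gives

$$x^{k+2}=(I-A)(2x^{k+1}-x^k).$$

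The values $x^0$ and $x^1$ can be prescribed because $\Lambda^*$ is onto. Since (2.2) fails, the spectral subspace of $A$ for $[\frac43,\infty)$ contains some $x^0\ne0$. For $\tau\ge\frac43$, the number $\rho(\tau)=1-\tau-\sqrt{\tau(\tau-1)}$ is at most $-1$ and solves $\rho^2=(1-\tau)(2\rho-1)$. Thus $x^k=\rho(A)^kx^0$ is a solution, and $(-1)^k\langle Mx^k,x^0\rangle\ge\|x^0\|_M^2$ for all $k$. ∎

**Lemma 4.5.** *If (2.2) holds and (1.1) has a saddle point, then $\{u^k\}$ converges weakly to a fixed point. Moreover, the estimate in Theorem 2.3(b) holds with a constant depending only on $M$ and $T$.*

*Proof.* Let $\Pi=\Lambda M^{-1}\Lambda^*$. By (2.2), $0\le\Pi\le\frac43I$. The operator $I-\frac34\Pi$ is injective, because $\Pi q=\frac43q$ implies $Tx=\frac43Mx$ for $x=M^{-1}\Lambda^*q$, and hence $x=0$ and $q=0$.

Fix a solution $(x^*,q^*)$ of (2.4) and put

$$\delta^k=x^{k+1}-x^k=-M^{-1}\Lambda^*(q^k-q^*),\qquad\eta^k=q^{k+1}-q^k.$$

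By (2.3), $\gamma^{k+1}:=\Lambda(x^{k+1}+\delta^k)-\eta^k\in\partial\Gamma(q^{k+1})$. Monotonicity gives

$$0\le\mu_{k+1}:=\langle\gamma^{k+1}-\Lambda x^*,q^{k+1}-q^*\rangle=-\langle\eta^k,q^{k+1}-q^*\rangle-\langle x^{k+1}-x^*+\delta^k,M\delta^{k+1}\rangle.$$

Define

$$\Phi_k=\|x^{k+1}-x^*\|_M^2+\|q^k-q^*\|^2-\tfrac12\|\delta^k\|_M^2=\|x^{k+1}-x^*\|_M^2+\|q^k-q^*\|^2_{I-\Pi/2}.$$

Since $I-\frac12\Pi\ge\frac13I$, this is the squared distance from $(x^{k+1},q^k)$ to $(x^*,q^*)$ in an equivalent Hilbert norm. Expanding the squares and using $\|\delta^{k+1}-\delta^k\|_M^2=\langle\Pi\eta^k,\eta^k\rangle$, we obtain

$$\Phi_k-\Phi_{k+1}=2\mu_{k+1}+\big\langle(I-\tfrac34\Pi)\eta^k,\eta^k\big\rangle+\tfrac14\|\delta^{k+1}+\delta^k\|_M^2.\tag{4.4}$$

So $\Phi_k$ is non-increasing. This gives boundedness and, as $\|\Lambda\|^2=\|T\|$, the asserted estimate.

All three terms on the right of (4.4) tend to zero. Since $\{\eta^k\}$ is bounded and $I-\frac34\Pi$ has dense range, $\eta^k\rightharpoonup0$. Hence $\delta^{k+1}-\delta^k\rightharpoonup0$. Together with $\delta^{k+1}+\delta^k\to0$, this yields $\delta^k\rightharpoonup0$.

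Let $(x^{k_i+1},q^{k_i})\rightharpoonup(x,q)$. Then $\Lambda^*q=0$ and $\gamma^{k_i}\rightharpoonup\Lambda x$. Since $\mu_{k_i}\to0=\langle\Lambda x-\Lambda x^*,q-q^*\rangle$, we get $\langle\gamma^{k_i},q^{k_i}\rangle\to\langle\Lambda x,q\rangle$. We can therefore pass to the limit in $\langle\gamma^{k_i}-\gamma',q^{k_i}-q'\rangle\ge0$ for every $\gamma'\in\partial\Gamma(q')$. Maximal monotonicity gives $\Lambda x\in\partial\Gamma(q)$.

Every weak accumulation point thus solves (2.4). By Opial's argument [19], the whole sequence $(x^{k+1},q^k)$ converges weakly. Lemma 2.4 transfers this to $\{u^k\}$. ∎

### 4.3. Completion of the proofs.

*Proof of Theorem 2.2.* Lemmas 4.5 and 2.4 show that (iii) implies (ii), which implies (i).

Assume (i). Since $K^*K$ is positive definite, $\operatorname{rg}K^*=X$. Let $L\subset X$ be any subspace with $3\le\dim L<\infty$, and choose $\kappa$ as in Section 3. If (A) failed, Proposition 3.1 and Lemma 2.5 would give a non-constant periodic sequence $\{x^k\}$. If (B) failed, Proposition 3.2 with $n=\infty$ and Lemma 2.5 would give an unbounded one. Both contradict (i).

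By Lemma 4.3, $S$ is linear and symmetric on $L$. Any two vectors lie in such a subspace, so $S$ is linear and symmetric on $X$. By (2.1), it is bounded and positive definite, and so is $M=S^{-1}$. Lemma 4.4 gives (2.2). ∎

*Proof of Theorem 2.3.* Lemma 4.5 shows that (iii) implies (a) and (b).

Conversely, assume (a) and (b). Let $L=X$ and let $\kappa$ be the smallest eigenvalue of $T-I$. For any finite-dimensional $Z$, Lemma 2.5 applies with $Y=X\times Z$ and $Kx=((T-I)^{1/2}x,0)$. Proposition 3.1 and (a) give (A).

If (B) failed, Proposition 3.2 would give, for every finite $n$, a polyhedral problem with fixed point $u^*=0$ and a run with

$$\|u^0\|\le C_0,\qquad\sup_k\|x^k\|\ge\|d\|\log n.$$

This contradicts (b). Lemmas 4.3 and 4.4 now give (iii). ∎

**Remark 4.6.** If $K^*K$ is not positive definite, the proof still applies to every finite-dimensional $L\subset\operatorname{rg}K^*$ of dimension at least three. So if $\dim\operatorname{rg}K^*\ge3$ and $\dim\ker K^*=\infty$, statement (i) forces $S$ to be linear and symmetric on $\operatorname{rg}K^*$.

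**Remark 4.7.** Consider ADMM, or the split Bregman method, for $\min_xG^*(Kx)$, written as the method PDRQ of [5] with vanishing linear and quadratic terms and $\mu=1$. With an inner solver $S$, it is (2.3) with $\Lambda=\sigma K$ and $\Gamma=\sigma G$. Our counterexamples in Section 3 have $F=0$, and Lemmas 4.4 and 4.5 use only the form (2.3) and the surjectivity of $\Lambda^*$. Theorem 2.2 therefore holds for this method as well, with $T=\sigma^2K^*K$.

## 5. Application to classical solvers.

Let $3\le\dim X<\infty$, let $K$ be injective and let $\dim Y=\infty$. We call $S$ *admissible* if statement (ii) of Theorem 2.2 holds. For inner solvers, this is equivalent to the finite-dimensional conditions (a) and (b) of Theorem 2.3.

For continuous homogeneous $S$, the inequalities in (2.1) need not be checked in advance. By compactness, they can fail only if $m=\langle S(v),v\rangle\le0$ for some $v\neq0$. After scaling $v$, Lemma 2.5 applies with $Z=\mathbf R$, $Cx=\langle v,x\rangle$ and $g=0$. It gives the recursion $p^{k+1}=(1-m)(2p^k-p^{k-1})$ with arbitrary $p^0,p^1$. This recursion has unbounded solutions, so $S$ is not admissible.

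**Example 5.1** (Galerkin methods). Suppose that an inner solver satisfies

$$\langle r-TS(r),S(r)\rangle=0\qquad\text{for all }r.$$

This holds for the conjugate gradient method with any fixed symmetric positive definite preconditioner, whether it stops after a fixed number of steps or after a fixed relative reduction of the residual. It also holds for one greedy coordinate step with exact line search. If $S$ is admissible, then $S$ is linear and self-adjoint, so the identity gives $S=STS$, that is, $S=T^{-1}$. *The only admissible Galerkin solver is the exact one.*

The same conclusion holds for every inner solver that is exact on the eigenvectors of $T$, such as the minimal residual method.

**Example 5.2** (Modified updates). If $S$ is not linear and self-adjoint, neither is $tS$ for any $t>0$. Hence damping does not make such a solver admissible. An inner solver $S(r)=\lambda(r)M^{-1}r$ with a step-length rule $\lambda$ is admissible only if $\lambda$ is constant. Thresholding or sparsifying the update is excluded whenever the resulting inner solver is nonlinear.

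**Example 5.3** (Stationary linear methods). Let $R=I-ST$ be the error propagation operator of one call of a linear solver. Then $S$ is admissible if and only if $R$ is self-adjoint in the energy scalar product and its eigenvalues lie in $]-\frac13,1[$. This decides the question for every Gauss-Seidel, over-relaxation and multigrid variant. For instance, a V-cycle with Galerkin coarse operators and mutually adjoint, energy-contracting pre- and post-smoothers has $0\le R<I$ in that scalar product [3], and is admissible.

For ADI, let $T=T_1+T_2$ with $T_1,T_2$ self-adjoint and positive semi-definite. One Peaceman-Rachford step with parameter $\omega>0$ corresponds to

$$M=\frac1{2\omega}(T_1+\omega I)(T_2+\omega I).$$

It is admissible if and only if $T_1T_2=T_2T_1$ and $2\tau_1\tau_2+2\omega^2>\omega(\tau_1+\tau_2)$ for every pair $(\tau_1,\tau_2)$ of joint eigenvalues.

## 6. Conclusions.

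Under the assumptions of Theorem 2.2, the feasible preconditioners of Bredies and Sun, enlarged by the factor $4/3$, are all the inner solvers for which the Douglas-Rachford iterates always converge. A convergence theorem for any other solver satisfying (2.1) must restrict the problems, for example by strong convexity, or change the method, for example by controlling the error or keeping information between calls. These are statements about all convex problems, and they do not imply divergence for a particular model such as total-variation denoising.

Two cases are not settled here. The first is $\dim X=2$, where the projective argument is not available. The second is whether convergence on all finite-dimensional convex problems, without the uniform estimate (b) of Theorem 2.3, already forces linearity.

## References.

[1] M. M. Alves, D. A. Lorenz, and E. Naldi, *A general framework for inexact splitting algorithms with relative errors and applications to Chambolle-Pock and Davis-Yin methods*, arXiv:2407.05893.

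[2] S. Banert, M. Upadhyaya, and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[3] J. H. Bramble, *Multigrid Methods*, Pitman Research Notes in Mathematics, Longman, 1993.

[4] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi, *Degenerate preconditioned proximal point algorithms*, SIAM Journal on Optimization, 32 (2022), pp. 2376–2401.

[5] K. Bredies and H. Sun, *Preconditioned Douglas-Rachford splitting methods for convex-concave saddle-point problems*, SFB-Report 2014-002, Graz, 2014; SIAM Journal on Numerical Analysis, 53 (2015), pp. 421–444.

[6] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, Journal of Mathematical Imaging and Vision, 40 (2011), pp. 120–145.

[7] C. Chen, B. He, Y. Ye, and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Mathematical Programming, 155 (2016), pp. 57–79.

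[8] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Mathematical Programming, 55 (1992), pp. 293–318.

[9] J. Eckstein and W. Yao, *Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM*, Mathematical Programming, 170 (2018), pp. 417–444.

[10] C.-A. Faure, *An elementary proof of the fundamental theorem of projective geometry*, Geometriae Dedicata, 90 (2002), pp. 145–151.

[11] T. Goldstein and S. Osher, *The split Bregman method for $L^1$-regularized problems*, SIAM Journal on Imaging Sciences, 2 (2009), pp. 323–343.

[12] B. He, F. Ma, and X. Yuan, *Optimally linearizing the alternating direction method of multipliers for convex programming*, Computational Optimization and Applications, 75 (2020), pp. 361–388.

[13] S. Kakutani, *Some characterizations of Euclidean space*, Japanese Journal of Mathematics, 16 (1939), pp. 93–97.

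[14] E. Laude and P. Patrinos, *Anisotropic proximal point algorithm*, arXiv:2312.09834.

[15] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM Journal on Numerical Analysis, 16 (1979), pp. 964–979.

[16] Y. Liu, Y. Xu, and W. Yin, *Acceleration of primal-dual methods by preconditioning and simple subproblem procedures*, arXiv:1811.08937.

[17] Y. Ma, X. Cai, B. Jiang, and D. Han, *Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM*, arXiv:2301.02984.

[18] D. O'Connor and L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting*, Mathematical Programming, 179 (2020), pp. 85–108.

[19] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bulletin of the American Mathematical Society, 73 (1967), pp. 591–597.
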